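# Mutual Information Neural Estimation Is Complete for Distribution-Free Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Donsker–Varadhan bound behind the Mutual Information Neural Estimator (MINE) can match every distribution-free lower confidence bound on mutual information. Given black-box access to any such bound that uses $n$ samples, we train a statistics network whose value is, on every joint distribution and with high probability, at least the certified value minus $\varepsilon$. The network is built from copies of the given algorithm and trained by conditional-gradient ascent. Training takes $\mathrm{poly}(n/\varepsilon)$ calls and $n^2\,\mathrm{poly}(\log(n)/\varepsilon)$ samples, and the exponent 2 is optimal. For data given as bit strings, we also show that three quantities agree up to $\varepsilon$ and polynomial changes in size: the neural information measure of logarithmically bounded networks, the information that small circuits can certify, and the least mutual information of a computationally indistinguishable pair.

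## 1 Introduction

The mutual information of a pair $(X,Z)$ with law $P$ is
$$I(P)=D_{KL}(P\,\|\,P_X\otimes P_Z).$$
It registers every kind of dependence, and it is hard to measure from samples. Belghazi et al. (2018) proposed to measure it by training a *statistics network* to maximize the Donsker–Varadhan lower bound. They called the estimator MINE, and they called its population optimum a *neural information measure*.

Later work studied the bias and variance of such estimators (Poole et al., 2019; Song & Ermon, 2020) and their rates under regularity assumptions (Sreekumar & Goldfeld, 2022). McAllester & Stratos (2020) showed that no distribution-free lower confidence bound from $n$ samples can exceed $2\log n+O(1)$.

These results leave open whether the variational approach is itself a restriction. An algorithm can establish that $I(P)$ is large without exhibiting any function that separates matched from unmatched pairs. It may count collisions, compute a rank, or run a permutation test. Such an algorithm might conceivably succeed in polynomial time on distributions for which no good statistics network can be found, or even written down, in polynomial time.

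We show that this never happens. Our contributions are the following.

- **Completeness.** Every distribution-free lower confidence bound can be converted, with polynomial overhead, into a procedure that trains a statistics network of at least the same value, up to $\varepsilon$. The guarantee holds for each distribution separately, with no regularity or complexity assumption (Theorem 1).
- **Optimal overhead.** For fixed $\varepsilon$ the conversion turns $n$ samples into $\widetilde O(n^2)$. In the worst case, $\Omega(n^2)$ are necessary (Theorem 2).
- **An operational meaning.** On bit strings, the neural information measure of polynomial-size, logarithmically bounded networks equals the efficiently certifiable information. It also equals the least mutual information of a computationally indistinguishable pair. Both equalities hold up to $\varepsilon$ and polynomial changes in size (Theorem 3).

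The results concern distribution-free bounds, and hence values of order $\log n$. They do not cover estimators whose validity depends on a model. Our training procedure adds units built from the given algorithm, and we make no claim about back-propagation from a generic initialization.

## 2 Background

### 2.1 The Donsker–Varadhan bound

Logarithms are natural, and $\mathcal X,\mathcal Z$ are standard Borel spaces. Write $Q=P_X\otimes P_Z$. Every bounded $T:\mathcal X\times\mathcal Z\to\mathbb R$ satisfies
$$V_P(T):=\mathbb E_P[T]-\log\mathbb E_Q[e^T]\le I(P).$$
This follows from the Gibbs principle. For any law $\rho$,
$$\log\mathbb E_\rho[e^T]=\max_G\big\{\mathbb E_G[T]-D_{KL}(G\|\rho)\big\},\tag{1}$$
and the maximum is attained by the *Gibbs law* $dG\propto e^T d\rho$.

### 2.2 Distribution-free lower bounds

**Definition 2.1 (Certifier).** A *certifier* is a possibly randomized map $A$ from $n\ge2$ pairs to a real number such that
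$$\Pr_{R^n}[A>I(R)]\le 1/3\quad\text{for every law }R\text{ on }\mathcal X\times\mathcal Z.$$
The value it *certifies* at $P$ is $v_A(P)=\max\{v:\Pr_{P^n}[A\ge v]\ge 2/3\}$.

The argument of McAllester & Stratos, repeated in Appendix A.1, gives
$$v_A(P)\le M:=\log(3n^2).\tag{2}$$

**Related works.** The closest earlier results are the reductions from learning to refutation of Vadhan (2017) and Kothari & Livni (2018). They turn an algorithm that distinguishes structured labels from random ones into a Boolean classifier, by a hybrid argument followed by boosting. The second of these uses a cubic number of samples. We take from them the idea of freezing all inputs of an algorithm but one.

Mutual information raises two further difficulties. Density ratios are unbounded, and the trained network must satisfy a bound on an exponential moment. Reaching the quadratic sample size also requires units of smaller variance than a single hybrid provides.

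Our update is a stochastic form of the method of Frank & Wolfe (1956). Its variance analysis uses the decomposition of Hoeffding (1948) and is related to the stability of bagging (Soloff et al., 2024). The generalization argument uses sample compression (Littlestone & Warmuth, 1986).

## 3 From a Certifier to a Neural Estimator

### 3.1 Method

Fix a certifier $A$ and a large odd integer $h\ge\log(nh)$. The accuracy will be of order $\gamma=\log(nh)/h$. Set
$$m=nh,\quad \lambda=\frac1{m^2h^3},\quad K=\frac h\lambda,\quad \eta=\frac1{mh^3},\quad t=mh^5,\quad N=m^2h^{16}.$$
We have not optimized the powers of $h$. Let $B$ be the statistic of $m$ pairs that runs $A$ independently on $h$ disjoint blocks, takes the median, and clips it to $[0,M]$.

Draw $N$ training pairs from $P$. Let $\hat P$ be their empirical law and $\hat Q$ the product of its marginals. The training objective is
$$J(T)=\mathbb E_{\hat P}[T]-\log\mathbb E_{Q_\lambda}[e^T],\qquad Q_\lambda=(1-\lambda)\hat Q+\lambda\hat P.\tag{3}$$
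This is the MINE objective with negative pairs obtained by shuffling minibatches of size $1/\lambda$, since a random shuffle leaves each pair in place with probability $\lambda$. Skewed reference laws of this kind also appear in Lee & Shin (2022).

The Gibbs law $G$ of the current network serves as an imitation of the data. We will show that a valid certifier cannot report much more on $G$ than $D_{KL}(G\|Q_\lambda)$. If it reports more on the data, then its derivative along the segment from $G$ to $\hat P$ shows how to change the network. That derivative is an average of copies of the certifier with all inputs but one frozen.

**Algorithm 1 (Training).** Start from $T_0=0$. For $k=0,\dots,t-1$:

1. Form the Gibbs law $dG\propto e^{T_k}dQ_\lambda$ on the $N^2$ pairs $(x_i,z_{i'})$.
2. Draw $\alpha$ uniformly from $[0,1]$. Draw a *pool* of $2m$ independent pairs from $R_\alpha=\alpha\hat P+(1-\alpha)G$.
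3. Build $m$ units $\varphi_1,\dots,\varphi_m$, independently given the pool. For each, leave a uniformly chosen input of $B$ free, fill the other $m-1$ inputs by sampling from the pool without replacement, and freeze fresh coins for $B$.
4. Put $g=\sum_l\varphi_l$ and $T_{k+1}=(1-\eta)T_k+\eta g$.

Return the iterate $T$ with the largest value of $J$.

### 3.2 Controlling the exponential term

The function $T$ may be large on pairs that never occur in training. We correct this in two stages.

*Clipping.* Let $c$ be $\log\mathbb E_{Q_\lambda}[e^T]$ rounded up to a multiple of $1/h$. Let $f$ be $T-c$ clipped to $[-\log h,\log K]$.

*Trimming.* Let $L=\lceil\log_2K\rceil$ and $\nu_j=2^{L+1-j}$. Start from $\mathcal X_0=\mathcal X$ and $\mathcal Z_0=\mathcal Z$, and write $\kappa_j=e^f\mathbf 1_{\mathcal X_j\times\mathcal Z_j}$. In round $j=1,\dots,L$, draw a fresh batch of $K$ pairs $(x_i',z_i')$ and put
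$$\mathcal X_j=\Big\{x\in\mathcal X_{j-1}:\ \frac1K\sum_i\kappa_{j-1}(x,z_i')\le h^3\nu_j\Big\}.$$
Define $\mathcal Z_j$ symmetrically.

**Definition 3.1 (Neural estimator of a certifier).** The final statistics network $T^*$ equals $f$ on $\mathcal X_L\times\mathcal Z_L$ and $-\log h$ elsewhere. With $u=Kh^4$, the estimate on $2u$ fresh pairs is
$$\hat I=\frac1u\sum_{i\le u}T^*(x_i,z_i)-\log\Big(\frac1u\sum_{i\le u}e^{T^*(x_i,z_{u+i})}\Big).$$

### 3.3 Theoretical properties

All proofs are in the Appendix. Constants in $O(\cdot)$ are absolute, and $h$ is assumed to exceed an absolute constant.

#### 3.3.1 Completeness

The law $Q_\lambda$ is not a product, so divergence from it does not bound mutual information. The first lemma shows that it nearly does once one component is replaced by a sparse law.

**Lemma 1 (sparsification).** *On a finite product set, let $Q$ be a product law, let $\rho$ be any law, and let $Q_\lambda=(1-\lambda)Q+\lambda\rho$ with $0<\lambda<1$. Every law $G\ll Q_\lambda$ can be written as $(1-p)G_0+pG_1$ so that, for every law $G_1'$ supported on at most $b$ points,*
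$$I\big((1-p)G_0+pG_1'\big)\le D_{KL}(G\|Q_\lambda)+2\sqrt{\lambda b}.$$

A statistic with far fewer than $\sqrt b$ inputs cannot notice when $G_1$ is replaced by an empirical law on $b$ points. This is the effect behind the ceiling (2). Here it lets us keep $e^{T^*}$ polynomially bounded at almost no loss in value.

The rest of the argument has an approximation part and an estimation part.

**Lemma 2 (approximation).** *With probability $1-O(1/h)$, Algorithm 1 returns $T$ with $J(T)\ge v_A(P)-O(\gamma)$.*

**Lemma 3 (estimation).** *With probability $1-O(1/h)$, we have $V_P(T^*)\ge J(T)-O(\gamma)$ and $|\hat I-V_P(T^*)|=O(\gamma)$.*

Together they give the main result.

**Theorem 1.** *Let $A$ be a certifier with $n$ samples and let $0<\varepsilon\le1/3$. For a suitable $h=O(\varepsilon^{-1}\log(n/\varepsilon))$ and every law $P$, with probability at least $1-\varepsilon$,*
$$V_P(T^*)\ge v_A(P)-\varepsilon\qquad\text{and}\qquad v_A(P)-\varepsilon\le\hat I\le I(P)+\varepsilon.$$
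*The procedure uses at most $2n^2h^{18}$ samples, and $1/h\le e^{T^*}\le n^2h^6$. Training $T^*$ and evaluating it take $\mathrm{poly}(n/\varepsilon)$ calls to $A$ and elementary operations.*

Elementary operations are arithmetic, comparisons, exponentials, logarithms, and uniform random draws. The procedure does not need to know $v_A(P)$. By the upper bound, $\hat I-\varepsilon$ is again a certifier.

#### 3.3.2 Sample complexity

Certifying information can be quadratically cheaper than learning a network that witnesses it. The exponent of $n$ in Theorem 1 is therefore optimal, even with unlimited computation.

**Theorem 2.** *For all large $n$, with $q=\lfloor10^{-7}n^2\rfloor$, there is a polynomial-time certifier $A$ with $n$ samples on $\{1,\dots,q\}\times\{0,1\}$ with the following property. For every procedure that maps at most $q/10$ samples to a function $T$, there is a law $P$ such that $v_A(P)=0.6$, while $V_P(T)\le0.1$ with probability at least $0.9$.*

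Kong & Valiant (2018) found a similar square-root gap between estimating how well a linear model can predict and fitting it.

## 4 Comparisons

### 4.1 Comparing MINE to other bounds and tests

*Bounds in expectation.* Suppose a statistic $S$ has range of length $a$ and satisfies $\mathbb E_{R^n}[S]\le I(R)$ for all $R$. The average of $O(1+a^2/\varepsilon^2)$ independent copies, minus $\varepsilon$, is a certifier. It certifies at least $\mathbb E_{P^n}[S]-2\varepsilon$, so Theorem 1 covers such bounds.

*Independence tests.* Suppose a test with $n$ samples has level $0.1$ under every product law. If $I(R)<0.08/n$, Pinsker's inequality shows that it rejects with probability at most $0.3$. Reporting $0.08/n$ on rejection and $0$ otherwise is therefore a certifier. Taking $\varepsilon=0.02/n$, the estimator $\hat I$ detects dependence wherever the test has power $2/3$, with polynomial overhead.

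### 4.2 Capturing computational dependence

In this subsection $\mathcal X=\mathcal Z=\{0,1\}^\ell$. We model networks as Boolean circuits with fixed-point outputs, and size counts both gates and inputs. Circuits and finite-precision ReLU networks simulate each other with polynomial overhead. For $s\ge4\ell$, define:

- $I^{\rm net}_s(P)$, the largest $V_P(T)$ over circuits $T$ of size at most $s$ with $|T|\le\log s$;
- $I^{\rm cert}_s(P)$, the largest $v_A(P)$ over certifiers computed by randomized circuits of size at most $s$;
- $I^{\rm sim}_s(P)$, the least $I(P')$ over laws $P'$ such that $|\mathbb E_P[D]-\mathbb E_{P'}[D]|\le1/s$ for every $\{0,1\}$-valued circuit $D$ of size at most $s$.

The first is a neural information measure in the sense of Belghazi et al. All three are nondecreasing in $s$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $P$, every $s\ge4\ell$, every $0<\varepsilon\le1/3$, and any $a,b\in\{\mathrm{net},\mathrm{cert},\mathrm{sim}\}$,*
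$$I^a_s(P)\le I^b_{s'}(P)+\varepsilon,\qquad s'=\lceil(s/\varepsilon)^C\rceil.$$

If we set aside the cost of optimization, the original estimator matches all small certifiers at once.

**Corollary 1.** *Let $\hat I_{\rm MINE}$ be the maximum of $V_{\hat P}(T)$ over the networks defining $I^{\rm net}_{s'}$. With $\mathrm{poly}(s/\varepsilon)$ samples, for every $P$ and with probability at least $1-\varepsilon$,*
$$I_s^{\rm cert}(P)-2\varepsilon\le\hat I_{\rm MINE}\le I(P)+\varepsilon.$$

**Related works.** The definition of $I^{\rm sim}$ is modelled on pseudoentropy (Håstad et al., 1999). The minimax step in our proof follows Barak et al. (2003) and Vadhan & Zheng (2012). Mutual information is not convex in the joint law, so that step does not apply to it directly, and Lemma 1 supplies the convex substitute. Arora et al. (2017) used the fact that sparse laws fool small networks. Other computational notions of information were introduced by Xu et al. (2020) and Meyer et al. (2025).

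## 5 Applications

### 5.1 From certified information to reconstruction

One reason to maximize mutual information is to make a code $Z$ recoverable from a sample $X$. Let $Z$ take finitely many values, with a known prior. Define a decoder by $p^*(z\mid x)\propto P_Z(z)e^{T^*(x,z)}$. By Jensen's inequality and Theorem 1, with probability at least $1-\varepsilon$,
$$\mathbb E_P[-\log p^*(Z\mid X)]\le H(Z)-V_P(T^*)\le H(Z)-v_A(P)+\varepsilon.$$
Thus the information that any certifier reports can be turned into an equal reduction of the reconstruction error, up to $\varepsilon$.

### 5.2 Information bottleneck

Belghazi et al. also *minimize* MINE in order to compress a representation. Minimizing a lower bound need not reduce the mutual information, and Theorem 3 identifies what it does achieve.

Suppose an encoder attains $I^{\rm net}_{s'}(P)\le r$. Then circuits of size $s$ cannot distinguish $(X,Z)$, with advantage above $1/s$, from a pair whose Shannon information is at most $r+\varepsilon$. No certifier of that size can certify more than $r+\varepsilon$ either. Conversely, either property at size $s'$ bounds $I^{\rm net}_s(P)$ up to a further $\varepsilon$. These statements have content for $r=O(\log s)$, because all three quantities are of at most that order.

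## 6 Conclusion

Among distribution-free lower bounds on mutual information, the Donsker–Varadhan form is complete. Whatever an algorithm certifies can be witnessed by a statistics network, trained with polynomial overhead in time and an essentially optimal quadratic overhead in samples. The optimal dependence on $\varepsilon$ remains open.

## Appendix: Proofs

### A.1 Standard tools

We write $H_b$ for the binary entropy. We also write $\Lambda=\log(nh)=\gamma h$, so that $1\le\Lambda\le h$. Each of $M$, $L$, $\log K$ and $\log N$ is $O(\Lambda)$.

*Bounded differences.* If changing one of $u$ independent inputs changes $\Phi$ by at most $a$, then each tail of $\Phi-\mathbb E\Phi$ beyond $\delta$ has probability at most $\exp(-2\delta^2/(ua^2))$. For averages, this is Hoeffding's inequality.

*Chernoff bounds.* Consider an average of $u$ i.i.d. variables in $[0,K]$ with mean $\mu$. It is at most $\mu/2$ with probability at most $e^{-u\mu/(8K)}$. For $\delta\le1$, it differs from $\mu$ by more than $\delta\mu$ with probability at most $2e^{-u\delta^2\mu/(3K)}$.

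*Resampling.* Let $\tilde R$ be the empirical law of $b$ draws from $R$. Then $u$ draws from $\tilde R$ can be coupled with $u$ independent draws from $R$ so that they differ with probability at most $u^2/(2b)$. To see this, replace each draw whose index is a repeat by a fresh draw. The same holds when only one component of a mixture is replaced by its empirical law.

An empirical law on $3n^2$ points has mutual information at most $M$. Resampling therefore gives $\Pr_{P^n}[A>M]\le1/3+1/6<2/3$, which proves (2).

### A.2 Sparsification

**Proof of Lemma 1.** Let $r=dG/dQ_\lambda$. Define $(1-p)G_0=(1-\lambda)rQ$ and $pG_1=\lambda r\rho$. Adjoin the mixture label to both $G$ and $Q_\lambda$. The density ratio is still $r$, so the chain rule gives
$$D_{KL}(G\|Q_\lambda)\ge-H_b(p)+p\log(1/\lambda)+(1-p)D_{KL}(G_0\|Q).$$

Let $S$ be the mixture label in $G'=(1-p)G_0+pG_1'$. We have $I(X;Z)\le H(S)+I(X;Z\mid S)$. Since $Q$ is a product, $I(G_0)\le D_{KL}(G_0\|Q)$. Hence
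$$I(G')\le H_b(p)+(1-p)D_{KL}(G_0\|Q)+p\log b.$$
Subtract the two bounds and use $\max_p\{H_b(p)+p\log y\}=\log(1+y)$. This gives
$$I(G')-D_{KL}(G\|Q_\lambda)\le2H_b(p)+p\log(\lambda b)\le2\log\big(1+\sqrt{\lambda b}\big).\qquad\square$$

### A.3 Completeness proofs

**Lemma 2 (restated).** *With probability $1-O(1/h)$, $J(T)\ge v_A(P)-O(\gamma)$.*

**Proof.** Let $F(R)=\mathbb E_{R^m}[B]$.

*Step 1: bounds on $F$.* Hoeffding's inequality for the median, together with (2), gives for every $R$
$$v_A(R)-Me^{-h/18}\le F(R)\le I(R)+Me^{-h/18}.\tag{4}$$
By resampling, $|\mathbb EF(\hat P)-F(P)|\le Mm^2/(2N)$. Changing one training pair changes $F(\hat P)$ by at most $Mm/N$. Bounded differences then give, with probability $1-O(1/h)$,
$$F(\hat P)\ge v_A(P)-O(\gamma).\tag{5}$$
From now on, fix the training sample.

Let $G\ll Q_\lambda$. Apply Lemma 1 with $b=m^2h$, taking $G_1'$ to be the empirical law of $b$ draws from $G_1$. Resampling gives $F(G)\le\mathbb EF(G')+M/(2h)$. Since $\lambda b=h^{-2}$, inequality (4) yields
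$$F(G)\le D_{KL}(G\|Q_\lambda)+O(\gamma).\tag{6}$$

*Step 2: the ascent direction.* Condition on the current iterate $T_k$, and let $G$ be its Gibbs law. Write $\Delta(\psi)=\mathbb E_{\hat P}[\psi]-\mathbb E_G[\psi]$.

Given $\alpha$, the expectation of $g(w)$ is a sum over the $m$ input positions. Each term is the expected value of $B$ with $w$ in that position and independent draws from $R_\alpha$ elsewhere. By the product rule, $\mathbb E[\Delta(g)\mid\alpha]=\frac d{d\alpha}F(R_\alpha)$. Integrating over $\alpha$ gives $\mathbb E\Delta(g)=F(\hat P)-F(G)$.

By (1), $\Delta(T_k)=J(T_k)-D_{KL}(G\|Q_\lambda)$. Combining these with (6),
$$\mathbb E\,\Delta(g-T_k)\ge F(\hat P)-J(T_k)-O(\gamma).\tag{7}$$

*Step 3: the variance of the direction.* Fix $\alpha$ and put $R=R_\alpha$. Let $\bar B$ be $B$ averaged over its coins and over permutations of its inputs. Its Hoeffding decomposition under $R^m$ is
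$$\bar B(w_1,\dots,w_m)=\sum_{S\subseteq[m]}\beta_{|S|}(w_S).$$
For $j\ge1$, the function $\beta_j$ is symmetric and has mean zero in each argument. Terms with distinct index sets are orthogonal, so $\sum_{j\ge1}\binom mj\mathbb E\beta_j^2=\operatorname{Var}\bar B\le M^2/4$.

Let $W_1,\dots,W_{2m}$ be the pool, and let $\bar\varphi$ be the conditional mean of a unit given the pool. Then $\bar\varphi(w)$ is the average of $\bar B(W_S,w)$ over subsets $S$ of size $m-1$. Therefore
$$\bar\varphi(w)-\mathbb E_R[\bar\varphi]=\sum_{j=1}^m\pi_j\sum_{\substack{S\subseteq[2m]\\|S|=j-1}}\beta_j(W_S,w),\qquad\pi_j=\frac{\binom{m-1}{j-1}}{\binom{2m}{j-1}}\le2^{1-j}.$$
By orthogonality and the inequality $j2^{1-j}\le1$,
$$\mathbb E\operatorname{Var}_R\bar\varphi=\sum_j\pi_j\,\frac jm\binom mj\mathbb E\beta_j^2\le\frac{M^2}{4m}.$$
The units are i.i.d. given the pool, so
$$\mathbb E\operatorname{Var}_Rg\le mM^2/4+m^2\,\mathbb E\operatorname{Var}_R\bar\varphi\le mM^2/2.$$

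Since $(1-\alpha)G\le R_\alpha$, we have $\operatorname{Var}_Gg\le\operatorname{Var}_{R_\alpha}g/(1-\alpha)$. Also $0\le g\le mM$. Averaging over $\alpha$,
$$\mathbb E\operatorname{Var}_Gg\le\int_0^1\min\Big\{m^2M^2,\frac{mM^2}{1-\alpha}\Big\}\,d\alpha=mM^2(1+\log m).$$

Every atom of $Q_\lambda$ has mass at least $1/(2N^2)$, so $r=dG/dQ_\lambda\le2N^2$. Moreover $r\log^2r\le1$ when $r\le1$. Hence $\operatorname{Var}_GT_k\le\mathbb E_G[\log^2r]\le\log^2(2N^2)+1$. Altogether,
$$\mathbb E\operatorname{Var}_G(g-T_k)=O(m\Lambda^3).\tag{8}$$

*Step 4: progress.* Both $g$ and $T_k$ take values in $[0,mM]$, so $Y=\eta(g-T_k)$ satisfies $|Y|\le1/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$J(T_{k+1})-J(T_k)=\mathbb E_{\hat P}[Y]-\log\mathbb E_G[e^Y]\ge\Delta(Y)-\operatorname{Var}_GY.$$
Note that $\eta m\Lambda^3=\gamma^3\le\gamma$. By (7) and (8), there is an absolute constant $C_1$ such that the conditional expected increase is at least
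$$\eta\big(F(\hat P)-J(T_k)-C_1\gamma\big).$$

Let $\tau$ be the first $k$ with $J(T_k)\ge F(\hat P)-(C_1+1)\gamma$. Before $\tau$, the expected increase is at least $\eta\gamma$. We have $J(T_0)=0$. Since $Q_\lambda\ge\lambda\hat P$, Jensen's inequality gives $J\le\log(1/\lambda)$ always. Thus
$$\eta\gamma\,\mathbb E\min(\tau,t)\le\log(1/\lambda)=O(\Lambda).$$
It follows that $\Pr[\tau>t]=O(h/(\eta t))=O(1/h)$. Together with (5), this proves the lemma. $\square$

The estimation lemma needs a lower-tail bound whose exponent does not depend on $K$.

**Lemma 4.** *Let $0\le\kappa\le K$. Suppose that $\mathbb E_{P_Z}\kappa(x,Z)\le a$ for all $x$ and $\mathbb E_{P_X}\kappa(X,z)\le a$ for all $z$. Let $X_1,\dots,X_u\sim P_X$ and $Z_1,\dots,Z_u\sim P_Z$ be independent. With probability at least $1-2e^{-u\delta^2/(2a^2)}$,*
$$\frac1{u^2}\sum_{i,i'}\kappa(X_i,Z_{i'})\ge\mathbb E_Q[\kappa]-\frac K{4u}-2\delta.$$

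**Proof.** Put $\psi(z)=u^{-1}\sum_i\kappa(X_i,z)$ and $\Phi=\int\min(\psi,2a)\,dP_Z$. For each $z$, the variable $\psi(z)$ has mean at most $a$ and variance at most $Ka/u$. The inequality $(y-a)_+\le y^2/(4a)$ gives $\mathbb E(\psi(z)-2a)_+\le K/(4u)$. So $\mathbb E\Phi\ge\mathbb E_Q[\kappa]-K/(4u)$.

Deleting one term of $\psi$ lowers $\Phi$ by an amount in $[0,a/u]$. Bounded differences give $\Phi\ge\mathbb E\Phi-\delta$, except with probability $e^{-2u\delta^2/a^2}$. Given the $X_i$, the average of $\min(\psi(Z_{i'}),2a)$ is at least $\Phi-\delta$, except with probability $e^{-u\delta^2/(2a^2)}$. $\square$

**Lemma 3 (restated).** *With probability $1-O(1/h)$, $V_P(T^*)\ge J(T)-O(\gamma)$ and $|\hat I-V_P(T^*)|=O(\gamma)$.*

**Proof.** *Step 1: clipping.* By the choice of $c$,
$$(1-\lambda)\mathbb E_{\hat Q}[e^{T-c}]+\lambda\mathbb E_{\hat P}[e^{T-c}]\le1,\qquad\mathbb E_{\hat P}[T-c]\ge J(T)-1/h.$$
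Since $(y-\log K)_+\le e^y/K$, clipping from above lowers the $\hat P$-mean by at most $1/(\lambda K)=1/h$. Clipping from below adds at most $1/h$ to the exponential. Hence
$$\mathbb E_{\hat P}[f]\ge J(T)-2/h,\qquad\mathbb E_{\hat Q}[e^f]\le1+O(1/h).\tag{9}$$

*Step 2: compression.* Call $x$ *heavy in round $j$* if $\mathbb E_{P_Z}\kappa_{j-1}(x,Z)>2h^3\nu_j$, and likewise for $z$. Let $\kappa_j^\circ$ be $\kappa_j$, set to zero wherever $x$ or $z$ is heavy in round $j$. Then $\kappa_j^\circ$ satisfies the hypotheses of Lemma 4 with $a=2h^3\nu_j$.

Condition on the trimming batches and on all random choices in step 3 of Algorithm 1, namely the free inputs, the positions within the pools, and the coins. These are independent of the training sample.

A *description* consists of an iteration number, a value of $c$, and the $d=4mt=4m^2h^5$ indices in $[N]$ that specify both coordinates of every pool element. There are at most
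$$(t+1)(mMh+2)N^d=\exp(O(m^2h^6))$$
descriptions. For a fixed description, $f$ and the $\kappa_j^\circ$ depend only on the training pairs that it names. The remaining pairs are independent draws from $P$.

Fix a description. The range of $f$ has length $O(\Lambda)$. Apply Hoeffding's inequality to the unnamed pairs, and note that the named pairs affect the mean by $O(\Lambda d/N)$. This gives
$$\mathbb E_P[f]\ge\mathbb E_{\hat P}[f]-O(\gamma),\tag{10}$$
except with probability $e^{-N/h^2}$.

Next split $[N]$ into $h$ equal blocks, and keep $u_0=N/h-d\ge(1-1/h)N/h$ unnamed indices in each. For each ordered pair of distinct blocks, apply Lemma 4 to $\kappa_j^\circ$ with $\delta=\nu_j/h$. Take the $x$'s from the first block and the $z$'s from the second. Each application fails with probability at most
$$2e^{-u_0/(8h^8)}\le2e^{-m^2h^7/16}.$$
These blocks cover a fraction at least $(1-1/h)^3$ of all $N^2$ pairs, and $\kappa_j^\circ\ge0$. If no application fails, then
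$$\mathbb E_Q[\kappa_j^\circ]\le(1-1/h)^{-3}\,\mathbb E_{\hat Q}[\kappa_j^\circ]+O(\nu_j/h).\tag{11}$$

By a union bound, (10) and (11) hold for all descriptions and all $j\le L$ with probability $1-O(1/h)$. In particular they hold for the description chosen by the algorithm. For that description, $\kappa_j^\circ\le e^f$ and (9) give
$$\mathbb E_Q[\kappa_j^\circ]\le1+O(\nu_j/h).\tag{12}$$

*Step 3: trimming.* We now condition instead on $f$ and on the batches before round $j$. Put $\mu_j=\mathbb E_Q[\kappa_j]$.

By the Chernoff bound and $\nu_j\ge2$, a heavy point survives round $j$ with probability at most $e^{-h^3/2}$. The nonnegative difference $\mu_j-\mathbb E_Q[\kappa_j^\circ]$ therefore has expectation at most $2Ke^{-h^3/2}$. Since $\log K=O(h)$, all these differences are at most $1/h$ with probability $1-O(1/h)$. With (12), we obtain
$$\mu_j\le1+O(\nu_j/h)\qquad(1\le j\le L).$$
We also have $\mu_0\le K\le\nu_1$. For $j<L$ we have $\nu_j\ge4$, so $\mu_j\le\nu_j/2=\nu_{j+1}$ when $h$ is large. On this event,
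$$\mu_{j-1}\le\nu_j\ \text{ for all }j\le L,\qquad\mu_L\le1+O(1/h).\tag{13}$$

Let $\xi_j=P_X(\mathcal X_{j-1}\setminus\mathcal X_j)+P_Z(\mathcal Z_{j-1}\setminus\mathcal Z_j)$. By Markov's inequality, its conditional expectation is at most $2\mu_{j-1}/(h^3\nu_j)$. Hence
$$\mathbb E\sum_j\xi_j\mathbf 1\{\mu_{j-1}\le\nu_j\}\le2L/h^3=O(h^{-2}).$$
With probability $1-O(1/h)$, this sum is at most $1/h$ and (13) holds. The complement of $\mathcal X_L\times\mathcal Z_L$ then has $P$-probability at most $1/h$, so
$$\mathbb E_P[T^*]\ge\mathbb E_P[f]-O(\gamma),\qquad\mathbb E_Q[e^{T^*}]\le\mu_L+1/h\le1+O(1/h).$$
Together with (9) and (10), this gives $V_P(T^*)\ge J(T)-O(\gamma)$.

*Step 4: evaluation.* By Hoeffding's inequality, the first average in Definition 3.1 is within $O(\gamma)$ of its mean with probability $1-O(1/h)$. The second averages $Kh^4$ independent variables in $[1/h,K]$. By the Chernoff bound it has relative error at most $1/h$, except with probability $2e^{-h/3}$. $\square$

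**Proof of Theorem 1.** Let $h$ be the least odd integer above $C_2\varepsilon^{-1}\log(n/\varepsilon)$. Then $\gamma=O(\varepsilon\log(C_2)/C_2)$. For a large absolute constant $C_2$, the errors and the failure probabilities in Lemmas 2 and 3 each sum to at most $\varepsilon$. The upper bound on $\hat I$ follows from $V_P(T^*)\le I(P)$.

The number of samples is $N+LK+2Kh^4\le2n^2h^{18}$, and $K=n^2h^6$. Algorithm 1 evaluates $mt$ units on $N^2$ pairs, and each unit calls $A$ exactly $h$ times. During trimming we store which batch points survive each round. One evaluation of $T^*$ then needs $O(LK)$ evaluations of $f$. All these counts are polynomial in $n/\varepsilon$. $\square$

### A.4 Sample complexity proof

**Proof of Theorem 2.** Let $A$ output $0.6$ if the fraction of labels $z_i=1$ lies in $[0.45,0.55]$ and no $x$ appears with both labels. Otherwise let it output $0$.

*Validity.* Suppose $I(R)<0.6$, and let $e_R=\sum_x\min\{R(x,0),R(x,1)\}$. Fano's inequality gives $H(Z\mid X)\le H_b(e_R)$. Since $H_b(0.4)-H_b(0.01)>0.6$, either $R(Z=1)\notin[0.4,0.6]$ or $e_R>0.01$.

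In the first case the frequency condition holds with probability $o(1)$. In the second, $R$ is a mixture that gives weight $2e_R>0.02$ to a law under which $Z$ is a fair coin independent of $X$. With probability $1-o(1)$, at least $n/100$ samples come from that component. Divide them into ten groups, each of size at least $3\sqrt q$.

By the birthday bound, each group contains a repeated $x$ with probability at least $1/2$. The labels of its first repeated pair then differ with probability $1/2$. So $A=0.6$ with probability at most $(3/4)^{10}+o(1)<1/3$.

*The hard law.* Let $X$ be uniform and let $Z=\sigma(X)$, where $\sigma$ is a uniformly random Boolean function. With probability $1-o(1)$, the fraction of ones of $\sigma$ lies in $[0.49,0.51]$. Call such a $\sigma$ *balanced*. For balanced $\sigma$ and large $n$, we have $v_A(P)=0.6$.

Given the procedure's output $T$, put
$$a(x)=\log\frac{e^{T(x,0)}+e^{T(x,1)}}2,\qquad Y_x=T(x,\sigma(x))-a(x)\le\log2.$$
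For balanced $\sigma$, we have $\mathbb E_Q[e^T]\ge0.98\,\mathbb E[e^{a(X)}]$. Jensen's inequality gives $V_P(T)\le q^{-1}\sum_xY_x-\log0.98$.

Condition on the samples and on the procedure's coins, but not on balance. For unseen $x$, the variables $Y_x$ are independent and satisfy $\mathbb E[e^{Y_x}]=1$. Their sum exceeds $0.01q$ with probability at most $e^{-0.01q}$. Hence, with probability $1-o(1)$, the function $\sigma$ is balanced and
$$V_P(T)\le0.1\log2+0.01-\log0.98<0.1.$$
By averaging, for some balanced $\sigma$ this event has conditional probability at least $0.9$. $\square$

### A.5 Equivalence of the three measures

**Proof of Theorem 3.** We prove a cycle of three comparisons. Composing them and using monotonicity in $s$ gives the rest.

*From networks to certifiers.* Let $T$ attain $I_s^{\rm net}(P)$, so that $e^T\in[1/s,s]$. Evaluate $T$ as in Definition 3.1, with $u=\mathrm{poly}(s/\varepsilon)$ and enough bits of precision. By Hoeffding's inequality, for every law $R$ the result is within $\varepsilon/2$ of $V_R(T)$ with probability at least $2/3$. Subtracting $\varepsilon/2$ gives a certifier of polynomial size that certifies at least $V_P(T)-\varepsilon$.

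*From certifiers to simulations.* Let $A$ have size at most $s$, so that it uses $n\le s$ samples. Put $v=v_A(P)$, and let $P'$ attain $I^{\rm sim}_{s'}(P)$. Replace the inputs of $A$ one at a time by draws from $P'$. Once the coins and the other inputs are frozen, the event $A\ge v$ is computed by a circuit of size $O(s)\le s'$. Therefore
$$\Pr_{P'^n}[A\ge v]\ge2/3-n/s'>1/3.$$
Validity of $A$ forces $v\le I(P')$.

*From simulations to networks.* Call a $\{0,1\}$-valued circuit of size at most $s$ a *test*. There are $\exp(O(s\log s))$ tests. Write $\mathrm d(P,G)$ for the largest difference between the means of a test under $P$ and $G$. In this part only, with a large absolute constant $C_3$, set
$$h=\lceil C_3/\varepsilon\rceil,\quad b=\lceil C_3s^3\log s\rceil,\quad\lambda=\frac1{bh^2},\quad\Gamma=\lceil2s\log(1/\lambda)\rceil.$$

Define $Q_\lambda$ and $J$ as in (3), with $P$ and $Q$ in place of $\hat P$ and $\hat Q$. Let $\mathcal T$ be the convex hull of the functions $\pm\Gamma D$, where $D$ is a test. By (1) and the minimax theorem for continuous convex–concave functions on compact convex sets,
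$$J^*:=\max_{T\in\mathcal T}J(T)=\min_{G\ll Q_\lambda}\big\{D_{KL}(G\|Q_\lambda)+\Gamma\,\mathrm d(P,G)\big\}.$$
Taking $G=P$ shows that $J^*\le\log(1/\lambda)$. A minimizer therefore satisfies $\mathrm d(P,G)\le1/(2s)$ and $D_{KL}(G\|Q_\lambda)\le J^*$.

Decompose this $G$ as in Lemma 1. By Hoeffding's inequality and a union bound over tests, some empirical law $G_1'$ on $b$ points has $\mathrm d(G_1,G_1')\le1/(2s)$. The resulting law $G'$ satisfies $\mathrm d(P,G')\le1/s$. Hence
$$I_s^{\rm sim}(P)\le I(G')\le J^*+2/h.$$

It remains to realize $J^*$ by a small bounded network. Sample $O(\Gamma^2h^2\ell)$ terms from the convex combination defining a maximizer of $J$. By Hoeffding's inequality and a union bound over the $2^{2\ell}$ inputs, some such average is uniformly within $1/h$ of the maximizer. This lowers $J$ by at most $2/h$.

Normalize and clip the average as in Section 3.2, with $K=h/\lambda$. The calculation giving (9) shows that the result $f$ satisfies $V_P(f)\ge J^*-O(1/h)$. Rounding to accuracy $1/h$ costs a further $O(1/h)$. The rounded function has size $\mathrm{poly}(s/\varepsilon)$ and satisfies $|f|=O(\log(s/\varepsilon))$. Thus $I_s^{\rm sim}(P)\le I^{\rm net}_{s'}(P)+\varepsilon$. $\square$

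**Proof of Corollary 1.** There are $\exp(O(s'\log s'))$ networks in the class, each with $e^T\in[1/s',s']$. With $N'$ samples, $\mathbb E_{\hat Q}[e^T]$ has bias at most $s'/N'$ and bounded differences $2s'/N'$. The mean $\mathbb E_{\hat P}[T]$ is unbiased and has bounded differences $2\log(s')/N'$.

For $N'=\mathrm{poly}(s'/\varepsilon)$, a union bound gives $|V_{\hat P}(T)-V_P(T)|\le\varepsilon$ for all $T$ in the class, with probability at least $1-\varepsilon$. The claim follows from
$$I^{\rm cert}_s(P)-\varepsilon\le I^{\rm net}_{s'}(P)\le I(P).\qquad\square$$
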